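# Dimension Reduction on Bures–Wasserstein and Grassmann Manifolds Admits No Computable Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the Johnson–Lindenstrauss lemma extends to covariance matrices under the Bures–Wasserstein distance and to subspaces under the geodesic distance. We show that it does not, and that no computable function can replace its logarithmic bound. There is a universal constant $\epsilon_0>0$ such that the dimension needed to preserve the distances among $n$ points, up to $\epsilon_0$ times their diameter, is finite but eventually exceeds every computable function of $n$. The embedding may be nonlinear, may depend on the data, and may rescale distances. The same conclusion holds for matrices under the nuclear norm, where earlier lower bounds were polynomial at constant distortion and exponential only at distortion $1+n^{-c}$. The proof shows that a few distances near the cut locus force an embedding to reproduce an algebra of projections, with errors independent of the dimension. We combine this rigidity with the theorem $\mathrm{MIP}^*=\mathrm{RE}$. As a consequence, no algorithm approximates the optimal error of multidimensional scaling in these spaces.

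**Keywords:** dimension reduction; Bures–Wasserstein distance; Grassmann manifolds; nuclear norm; nonlocal games

## 1 Introduction

Many learning methods represent each observation by a covariance matrix or by a subspace. Examples include Gaussian embeddings of words (Muzellec and Cuturi, 2018), comparisons of neural representations (Harvey et al., 2023), and classification of image sets (Hamm and Lee, 2008). One distance evaluation then requires a matrix decomposition, so there is a strong incentive to replace large matrices by small ones (Harandi et al., 2018). For vectors, such a step is justified by the lemma of Johnson and Lindenstrauss (1984): any $n$ points embed in dimension $O(\epsilon^{-2}\log n)$ with distortion $1+\epsilon$. The lemma extends to hyperbolic spaces (Benjamini and Makarychev, 2009) and fails in $\ell_1$ (Brinkman and Charikar, 2005). Naor (2018) surveys the area.

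This paper studies the corresponding question for the *Bures–Wasserstein space*, which is the space of centered Gaussian distributions under the 2-Wasserstein distance, and for *Grassmann manifolds*. Two facts make a positive answer plausible. Random projections work when the ranks are bounded. For arbitrary ranks, dimension $O(\log n)$ suffices once the distortion exceeds $\sqrt2$ or $\pi/2$, respectively. What remains is small distortion with unrestricted rank. There we know of no earlier lower bound for arbitrary embeddings beyond the logarithmic one that packing provides.

Our contributions are threefold. First, we prove that at a fixed accuracy $\epsilon_0$, the required dimension $\kappa(n,\epsilon_0)$ satisfies
$$
\kappa(n,\epsilon_0)>f(n)\qquad\text{for every computable } f \text{ and all sufficiently large } n .
$$
Polynomial, exponential and tower-type bounds therefore all fail. The result holds for additive error, which is a weaker requirement than multiplicative distortion.

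Second, we obtain the same conclusion for the nuclear norm, where the problem has a longer history. Harrow et al. (2011) proved lower bounds for embeddings implemented by quantum channels. Naor et al. (2020) showed that distortion $D$ can require dimension $n^{c/D^2}$, even for embeddings into an arbitrary linear subspace. The work closest to ours is that of Regev and Vidick (2020), who brought ideas from nonlocal games into dimension reduction. They proved an exponential lower bound on the matrix size at distortion $1+n^{-c}$, and they left open both larger distortions and upper bounds on the matrix size. For sufficiently small constant distortion, our theorem settles both questions: the exponential lower bound persists, and no computable upper bound exists.

Third, we develop the rigidity estimates behind these results. Two points joined by widely separated shortest paths must be in a special relative position. We make this quantitative without any dependence on the dimension or on where the embedding places the data. A low-dimensional embedding then yields a low-dimensional strategy for a nonlocal game. The absence of a computable bound on the dimension of such strategies is due to Ji et al. (2020), and their theorem is the one deep result that we use without proof.

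## 2 Preliminaries

Section 2.1 introduces the three geometries, and Section 2.2 states the result on nonlocal games that we need.

All matrices are real unless stated otherwise, and a projection means an orthogonal projection. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|X\|$ for the Frobenius norm, and $\|X\|_1$ for the nuclear norm. PSD stands for symmetric positive semidefinite. Every constant hidden in $O(\cdot)$ is universal, and a matrix is $O(\eta)$ if its Frobenius norm is.

### 2.1 Three matrix geometries

**Bures–Wasserstein space.** Let $\mathrm{BW}_k$ be the set of $k\times k$ PSD matrices, with $d(A,B)$ equal to the 2-Wasserstein distance between $\mathcal N(0,A)$ and $\mathcal N(0,B)$. Call $X$ a *factor* of $A$ if $XX^\top=A$. For factors $X$ of $A$ and $Y$ of $B$ with the same number of columns,
$$
d^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\|X^\top Y\|_1=\min_{O\ \text{orthogonal}}\|X-YO\|^2; \tag{1}
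$$
see Bhatia et al. (2019). Araki and Yamagami (1981) proved that $\||X|-|Y|\|\le\sqrt2\|X-Y\|$, where $|X|=(X^\top X)^{1/2}$. Together with (1), this gives
$$
d(A,B)\le\|\sqrt A-\sqrt B\|\le\sqrt2\,d(A,B). \tag{2}
$$

**Grassmann manifolds.** A configuration in $\mathrm{Gr}_k$ consists of subspaces of $\mathbb R^k$ of a common but arbitrary dimension $p$. If two subspaces have principal angles $\theta_1,\dots,\theta_p\in[0,\pi/2]$, their geodesic distance is $d=(\sum_i\theta_i^2)^{1/2}$ (Edelman et al., 1998). Their projections $R,R'$ satisfy
$$
\|R-R'\|^2=2\sum_i\sin^2\theta_i,\qquad \|RR'(I-R)\|^2=\sum_i\sin^2\theta_i\cos^2\theta_i . \tag{3}
$$

**Nuclear norm.** Let $\mathrm S_k$ be the set of all $k\times k$ matrices, with $d(X,Y)=\|X-Y\|_1$.

Throughout, $\mathcal M$ denotes one of the families $\mathrm{BW}$, $\mathrm{Gr}$, $\mathrm S$. In each case $\mathcal M_k$ embeds isometrically in $\mathcal M_{k+1}$. A configuration is an indexed family of points, with repetitions allowed.

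**Definition 2.1.** A configuration $(y_i)_{i\le n}$ in $\mathcal M_k$ is an *$\epsilon$-embedding* of a configuration $(x_i)_{i\le n}$ if, for some $s>0$,
$$
\max_{i,j}\big|s\,d(y_i,y_j)-d(x_i,x_j)\big|\le\epsilon\max_{i,j}d(x_i,x_j).
$$
Let $\kappa_{\mathcal M}(n,\epsilon)$ be the least $k$ such that every configuration of $n$ points in any $\mathcal M_N$ has an $\epsilon$-embedding in $\mathcal M_k$.

This number is finite. Indeed, the distance matrices of $n$-point configurations, normalized to diameter one, form a bounded subset of $\mathbb R^{n\times n}$. That subset contains a finite $\epsilon$-net of itself, and each member of the net is realized in some finite dimension.

An embedding has *distortion at most $D$* if $d(x_i,x_j)\le s\,d(y_i,y_j)\le D\,d(x_i,x_j)$ for some $s>0$ and all $i,j$. An embedding of distortion at most $1+\epsilon$ is thus an $\epsilon$-embedding. For comparison with our lower bound, we record what standard random projections achieve.

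**Proposition 2.2.** *Let $n\ge2$ and $0<\epsilon\le1$.*

1. *Any $n$ points of rank at most $\rho$ in $\mathrm{BW}_N$ embed in $\mathrm{BW}_k$ with distortion $1+\epsilon$, where $k=O(\epsilon^{-2}(\rho+\log n))$.*
2. *Any $n$ points of $\mathrm{BW}_N$ embed in $\mathrm{BW}_k$ with distortion $\sqrt2+\epsilon$, and any $n$ points of $\mathrm{Gr}_N$ embed in $\mathrm{Gr}_k$ with distortion $\pi/2+\epsilon$, where $k=O(\epsilon^{-2}\log n)$.*

### 2.2 Nonlocal games

A *game* $\mathcal G$ has disjoint finite question sets $\mathcal X,\mathcal Y$, a finite answer set $\mathcal A$, and a rational probability distribution $\mu$ on $\mathcal X\times\mathcal Y$. For each $e$ in the support $\mathcal E$ of $\mu$, it has a set $\Omega_e\subseteq\mathcal A\times\mathcal A$ of accepted answers. We discard questions that are never asked.

A *real strategy of dimension $k$* consists of a $k\times k$ matrix $\Psi$ with $\|\Psi\|=1$ and, for each question $z$, PSD matrices $(M^z_a)_{a\in\mathcal A}$ that sum to $I_k$. Its *value* is
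$$
\sum_{e=(x,y)\in\mathcal E}\mu(e)\sum_{(a,b)\in\Omega_e}\operatorname{tr}\big(\Psi^\top M^x_a\Psi M^y_b\big). \tag{4}
$$
These are the usual finite-dimensional quantum strategies, restricted to real entries.

A *perfect commuting strategy of size $N$* consists of projections $(P^z_a)_{a\in\mathcal A}$ that sum to $I_N$ for each question $z$. For every $e=(x,y)\in\mathcal E$, we require that $P^x_a$ and $P^y_b$ commute for all $a,b$, and that $P^x_aP^y_b=0$ when $(a,b)\notin\Omega_e$.

**Theorem 2.3** (Ji et al., 2020, Section 12). *There is an algorithm that maps each Turing machine $T$ to a game $\mathcal G_T$ with the following properties.*

1. *If $T$ halts on the empty input, then $\mathcal G_T$ has a perfect commuting strategy of finite size.*
2. *Otherwise, every finite-dimensional strategy for $\mathcal G_T$ has value at most $1/2$.*

In the terminology of Ji et al., a halting machine gives a projective, consistent and commuting strategy of value one. Consistency implies that its projections commute with the reduced state. Restricting them to the support of that state, and identifying $\mathbb C^N$ with $\mathbb R^{2N}$, gives the form stated in part 1.

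## 3 Configurations generated by projections

Fix a game $\mathcal G$ and a perfect commuting strategy of size $N$. Section 3.1 extracts a finite family of projections and shows that an approximate copy of this family is enough to play the game well. Section 3.2 turns the family into a point configuration in each geometry. The proofs are in the Appendix.

### 3.1 Positive models

For $e=(x,y)\in\mathcal E$, the products $P^x_aP^y_b$ with $(a,b)\in\Omega_e$ are mutually orthogonal projections that sum to $I$. Define
$$
\mathcal P_e=\Big\{\sum_{(a,b)\in S}P^x_aP^y_b:\ S\subseteq\Omega_e\Big\},\qquad \mathcal P=\bigcup_{e\in\mathcal E}\mathcal P_e .
$$
Each $\mathcal P_e$ is a Boolean algebra of projections containing $0$ and $I$. Whatever the value of $N$,
$$
|\mathcal P|\le m(\mathcal G):=|\mathcal X||\mathcal Y|\,2^{|\mathcal A|^2}.
$$
We write $\tau(P)=\operatorname{tr}(P)/N$.

**Definition 3.1.** A *$\delta$-model of size $k$* is a family $(W_P)_{P\in\mathcal P}$ of $k\times k$ PSD matrices such that $\big|\|W_I\|^2-1\big|\le\delta$ and
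$$
\langle W_P,W_Q\rangle\le\delta,\qquad \|W_P+W_Q-W_{P+Q}\|^2\le\delta \tag{5}
$$
whenever $P,Q,P+Q\in\mathcal P$ and $PQ=0$.

Expanding the square shows that PSD matrices form a $9\delta$-model as soon as
$$
|\langle W_P,W_Q\rangle-\tau(PQ)|\le\delta\quad\text{for all commuting }P,Q\in\mathcal P. \tag{6}
$$
Positivity is the essential requirement. Without it, the Johnson–Lindenstrauss lemma would satisfy (6) in dimension $O(\delta^{-2}\log|\mathcal P|)$.

**Proposition 3.2.** *There is a universal $\delta_0>0$ such that, if $\mathcal P$ has a $\delta_0$-model of size $k$, then $\mathcal G$ has a real strategy of dimension $k$ and value at least $3/4$.*

The link between Gram matrices of PSD matrices and quantum strategies goes back to Laurent and Piovesan (2015) and Sikora and Varvitsiotis (2017). Gribling et al. (2017) and Prakash et al. (2018) used it to bound the size of exact factorizations from below. Here we need an approximate version in which $\delta_0$ does not depend on the number of answers. For this reason $\mathcal P_e$ contains a projection for every subset of $\Omega_e$, as in the long code of Bellare et al. (1998). We decode with squared Fourier coefficients, a device familiar from quantum linearity testing (Natarajan and Vidick, 2017).

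### 3.2 Point configurations

For $P\in\mathcal P$, let
$$
\Phi_P=\begin{pmatrix}I-P\\ P\end{pmatrix}\in\mathbb R^{2N\times N}.
$$
Its columns are orthonormal. For commuting $P,Q\in\mathcal P$, the matrix $H=(P-Q)^2$ is a projection, $\Phi_P^\top\Phi_Q=I-H$, and $\Phi_P(I-H)=\Phi_Q(I-H)$. Put
$$
r_{PQ}^2=\tau(H)=\tau(P)+\tau(Q)-2\tau(PQ)\in[0,1],
$$
and for $z=(z_1,z_2)\in\mathbb R^2$ define
$$
\Phi_{PQ}(z)=\Phi_P(I-H)+(z_1\Phi_P+z_2\Phi_Q)H .
$$
Then $\Phi_{PQ}(1,0)=\Phi_P$, $\Phi_{PQ}(0,1)=\Phi_Q$, and
$$
\Phi_{PQ}(z)^\top\Phi_{PQ}(z')=I-H+\langle z,z'\rangle H. \tag{7}
$$
Fix $0<\epsilon\le1/8$ and let $L=\lceil\epsilon^{-1/3}\rceil$. We now define a configuration $\mathcal C_{\mathcal M}$ of at most $2L\,m(\mathcal G)^2$ points in each geometry.

#### 3.2.1 Bures–Wasserstein space

Take $x_P=\Phi_P\Phi_P^\top/N$ for $P\in\mathcal P$. For each ordered commuting pair $(P,Q)$, add the two points $x^\pm_{PQ}=\Phi_{PQ}(z)\Phi_{PQ}(z)^\top/N$ with $z=(1/2,\pm1/2)$. By (1) and (7), with $r=r_{PQ}$,
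$$
d(x_P,x_Q)=\sqrt2\,r,\qquad d(x_P,x^\pm_{PQ})=d(x_Q,x^\pm_{PQ})=\frac r{\sqrt2},\qquad d(x^+_{PQ},x^-_{PQ})=r. \tag{8}
$$
Thus $x_P$ and $x_Q$ have two well-separated midpoints. Every point has trace at most one, so the diameter is at most $\sqrt2$.

#### 3.2.2 Grassmann manifolds

Let $x_P$ be the column space of $\Phi_P$. For each ordered commuting pair $(P,Q)$ and each $j\in\mathbb Z/2L\mathbb Z$, let $x^j_{PQ}$ be the column space of $\Phi_{PQ}(\cos\frac{j\pi}{2L},\sin\frac{j\pi}{2L})$. This is well defined because $\Phi_{PQ}(-z)=\Phi_{PQ}(z)(I-2H)$. We identify $x^0_{PQ}$ with $x_P$ and $x^L_{PQ}$ with $x_Q$. By (7),
$$
d(x^j_{PQ},x^{j+1}_{PQ})=\sqrt N\,\frac{\pi r_{PQ}}{2L},\qquad d(x^j_{PQ},x^{j+L}_{PQ})=\sqrt N\,\frac{\pi r_{PQ}}2. \tag{9}
$$
Thus $x_P$ and $x_Q$ are opposite points of a closed geodesic. The diameter is at most $\pi\sqrt N/2$.

#### 3.2.3 Nuclear norm

Take $x_P=P/N$ for $P\in\mathcal P$, with no additional points. For commuting $P,Q$ we have $d(x_P,x_Q)=r_{PQ}^2$. The diameter is one.

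## 4 Theory

The main difficulty is that distances do not see an origin. An embedding may place a configuration deep inside the PSD cone, or in a tiny region of a Grassmann manifold, where the geometry is almost Euclidean and positivity imposes no constraint. It may also do this in some directions and not in others. Section 4.1 shows that the additional points of Section 3.2 exclude all such behavior. Section 4.2 derives the dimension bound.

### 4.1 Rigidity

**Theorem 4.1.** *Let $\mathcal M\in\{\mathrm{BW},\mathrm{Gr},\mathrm S\}$ and $0<\epsilon\le1/8$. If $\mathcal C_{\mathcal M}$ has an $\epsilon$-embedding in $\mathcal M_k$, then $\mathcal P$ has a $C\epsilon^{1/12}$-model of size $k$, where $C$ is a universal constant.*

*Proof Sketch.* Appendix S.2 contains the complete argument. Consider the Bures–Wasserstein case, and let $A$ and $B$ be the images of $x_0$ and $x_P$. On the eigenspaces where the optimal transport map from $A$ to $B$ has moderate eigenvalues, all nearly optimal couplings nearly agree. Two midpoints as far apart as in (8) therefore force essentially all of the transport cost onto very large and very small eigenvalues. Moreover, the two couplings must differ by a reflection in the strongly expanded directions, so this reflection nearly preserves $B$.

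It follows that $\sqrt B-\sqrt A$ is close to $U_P-V_P$ for two PSD matrices. The matrix $U_P$ lives where $A$ is negligible, and $V_P$ is a piece of $\sqrt A$. Since $A$ is the same for all $P$, every $U_P$ is nearly orthogonal to every $V_Q$. Changing the sign of all the $V_P$ then nearly preserves inner products and produces PSD matrices that satisfy (6).

On Grassmann manifolds, a discrete Wirtinger inequality along the closed geodesic forces the principal angles to concentrate at $0$ and $\pi/2$, which leads to a similar decomposition. For the nuclear norm, positivity follows from near-equality in the triangle inequality. ∎

### 4.2 Embedding dimension

Theorem 4.1 and Proposition 3.2 convert an embedding into a strategy of the same dimension. Combined with Theorem 2.3, they give our main result.

**Theorem 4.2.** *There is a universal $\epsilon_0>0$ with the following property. For each $\mathcal M\in\{\mathrm{BW},\mathrm{Gr},\mathrm S\}$ and each computable function $f:\mathbb N\to\mathbb N$,*
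$$
\kappa_{\mathcal M}(n,\epsilon_0)>f(n)\qquad\text{for all sufficiently large }n.
$$

The first corollary restates the Bures–Wasserstein case in terms of distributions. Neither excluding degenerate data nor allowing arbitrary means in the target changes the conclusion.

**Corollary 4.3.** *For every computable $f$ and all sufficiently large $n$, there are $n$ centered nondegenerate Gaussian distributions on some $\mathbb R^N$ whose 2-Wasserstein distances are not reproduced with distortion $1+\epsilon_0/2$ by any Gaussian distributions on $\mathbb R^{f(n)}$.*

The second concerns multidimensional scaling. For a matrix $\Delta\in[0,1]^{n\times n}$, define
$$
\operatorname{err}_{\mathcal M}(\Delta)=\inf\max_{i,j}|s\,d(y_i,y_j)-\Delta_{ij}|,
$$
where the infimum is over $s>0$, $k\ge1$ and configurations in $\mathcal M_k$.

**Corollary 4.4.** *For each of the three geometries, no algorithm computes $\operatorname{err}_{\mathcal M}(\Delta)$ to within $\epsilon_0/8$ for all rational $\Delta$.*

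**Remark 4.5.** Complex targets do not help. Identifying $\mathbb C^k$ with $\mathbb R^{2k}$ multiplies each of the three distances by a constant, so Theorem 4.2 also covers complex matrices and subspaces. In particular, it covers the setting of Regev and Vidick (2020).

Theorem 4.2 contrasts sharply with Proposition 2.2. For Gaussian distributions, dimension $O(\log n)$ always suffices at distortion $1.42$, while no computable dimension suffices at distortion $1+\epsilon_0$. The theorem also shows that the rank in part 1 of the proposition cannot be replaced by any computable function of $n$ and $\epsilon$.

## 5 Discussion

We have shown that accurate dimension reduction in three matrix geometries admits no computable worst-case bound in terms of the number of points. Effective guarantees must therefore use further structure of the data, such as low rank, or accept a larger error. Several questions remain.

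- **The critical distortion:** Our constant $\epsilon_0$ is very small, and we have not optimized it. We do not determine the behavior between distortion $1+\epsilon_0$ and the thresholds $\sqrt2$ and $\pi/2$. For the nuclear norm at large constant distortion, we do not improve on Naor et al. (2020).

- **Explicit examples:** The hard configurations inherit the complexity of Theorem 2.3. An elementary family that requires exponential dimension at constant distortion would be informative.

- **Nonpositive curvature:** Our estimates use pairs of points with several shortest paths. They do not apply to the affine-invariant metric on positive definite matrices, where geodesics are unique.

# Appendix

## S.1 Geometric lemmas

This section proves the two estimates on which Theorem 4.1 rests. In both, $0\le r\le1$ and $0<\epsilon\le1/8$, and nothing is assumed about the size or the norm of the matrices.

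### S.1.1 Two midpoints in the Bures–Wasserstein space

**Lemma S.1.** *Let $A,B,C,C'$ be positive definite matrices such that*
$$
|d(A,B)-\sqrt2\,r|\le2\epsilon,\qquad d(C,C')\ge r-2\epsilon,
$$
*and such that each of $C,C'$ is within $r/\sqrt2+2\epsilon$ of each of $A,B$. Put $\eta=\epsilon^{1/12}$. Then there are projections $E_+,E_-$ and PSD matrices $U,V$ of norm $O(1)$ with*
$$
\sqrt B-\sqrt A=U-V+O(\eta),\qquad \|\sqrt B-\sqrt A\|^2=2r^2+O(\eta), \tag{S.1}
$$
$$
U=E_+U,\qquad E_+\sqrt A=O(\eta),\qquad V=\sqrt A\,E_-+O(\eta). \tag{S.2}
$$

*Proof.* Let $G=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$. This matrix is positive definite, $GAG=B$, and
$$
\operatorname{tr}(GA)=\operatorname{tr}(G^{-1}B)=\|\sqrt A\sqrt B\|_1 .
$$
Expanding squares and using (1), we obtain $d(A,B)=\|(G-I)\sqrt A\|$ and, for all square factors $X$ of $A$ and $Y$ of $B$,
$$
\|G^{1/2}X-G^{-1/2}Y\|^2=\|X-Y\|^2-d^2(A,B). \tag{S.3}
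$$
Put $\gamma=\epsilon^{1/3}\le1/2$. Let $E_+$ and $E_-$ be the spectral projections of $G$ for $(1/\gamma,\infty)$ and $(0,\gamma)$, and let $E_0=I-E_+-E_-$. Set
$$
a=\|E_-\sqrt A\|,\qquad b=\|E_+\sqrt B\|=\|E_+G\sqrt A\|.
$$
Exchanging $A$ and $B$ replaces $G$ by $G^{-1}$, so it exchanges $E_+$ with $E_-$ and $a$ with $b$.

**Step 1: two nearly optimal factors of $B$.** Let $X=\sqrt A$. By (1), choose a square factor $Z$ of $C$ with $\|X-Z\|=d(A,C)$, and then a square factor $Y$ of $B$ with $\|Z-Y\|=d(C,B)$. Construct $Z',Y'$ from $C'$ in the same way. We have
$$
d(A,B)\le\|X-Y\|\le\sqrt2\,r+4\epsilon,
$$
so the right side of (S.3) is $O(\epsilon)$. The parallelogram law gives
$$
\|2Z-X-Y\|^2=2\|Z-X\|^2+2\|Z-Y\|^2-\|X-Y\|^2=O(\epsilon).
$$
The same holds for $Z',Y'$. Since $\|Z-Z'\|\ge d(C,C')$, it follows that $\|Y-Y'\|\ge2r-O(\sqrt\epsilon)$.

The operator norm of $(I-E_+)G^{1/2}$ is at most $\gamma^{-1/2}$. Hence (S.3) gives $(I-E_+)(GX-Y)=O(\sqrt{\epsilon/\gamma})=O(\gamma)$, and likewise for $Y'$. Therefore
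$$
(I-E_+)(Y-Y')=O(\gamma),\qquad \|E_+(Y-Y')\|^2\ge4r^2-O(\gamma). \tag{S.4}
$$

**Step 2: the extreme eigenvalues carry the cost.** Since $\|E_+Y\|=\|E_+Y'\|=b$, (S.4) implies $b^2\ge r^2-O(\gamma)$. By symmetry, $a^2\ge r^2-O(\gamma)$. In the other direction,
$$
d^2(A,B)\ge\|E_+(G-I)\sqrt A\|^2+\|E_-(G-I)\sqrt A\|^2\ge(1-\gamma)^2(b^2+a^2),
$$
so $a^2+b^2\le2r^2+O(\gamma)$. Consequently,
$$
a^2=r^2+O(\gamma),\quad b^2=r^2+O(\gamma),\quad \|E_+\sqrt A\|\le\gamma b,\quad \|E_-\sqrt B\|\le\gamma a. \tag{S.5}
$$

**Step 3: block structure.** By (S.4), (S.5) and the parallelogram law,
$$
\|E_+(Y+Y')\|^2=4b^2-\|E_+(Y-Y')\|^2=O(\gamma).
$$
With the reflection $J=I-2E_+$, this and (S.4) give $Y'-JY=O(\sqrt\gamma)$. Now $Y'$ is a factor of $B$ and $JY$ is a factor of $JBJ$, so $d(B,JBJ)=O(\sqrt\gamma)$. By (2), $\sqrt B-J\sqrt BJ=O(\sqrt\gamma)$. Taking the off-diagonal block, and arguing symmetrically for $A$, we get
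$$
E_+\sqrt B\,(I-E_+)=O(\sqrt\gamma),\qquad E_-\sqrt A\,(I-E_-)=O(\sqrt\gamma). \tag{S.6}
$$
Define the PSD matrices
$$
U=E_+\sqrt BE_+,\quad V=E_-\sqrt AE_-,\quad B_0=E_0\sqrt BE_0,\quad A_0=E_0\sqrt AE_0 .
$$
Equations (S.5) and (S.6) prove (S.2). They also give $\|U\|^2=r^2+O(\gamma)$, $\|V\|^2=r^2+O(\gamma)$, and
$$
\sqrt B=U+B_0+O(\sqrt\gamma),\qquad \sqrt A=V+A_0+O(\sqrt\gamma). \tag{S.7}
$$

**Step 4: the middle blocks agree.** By (2), (S.7) and the triangle inequality, the distance between $(V+A_0)^2$ and $(U+B_0)^2$ is $\sqrt2\,r+O(\sqrt\gamma)$. Since $(V+A_0)(U+B_0)=A_0B_0$, formula (1) shows that the square of this distance equals
$$
\|U\|^2+\|V\|^2+d^2(A_0^2,B_0^2).
$$
Hence $d^2(A_0^2,B_0^2)=O(\sqrt\gamma)$, and (2) gives $A_0-B_0=O(\gamma^{1/4})=O(\eta)$. Together with (S.7) and $\langle U,V\rangle=0$, this proves (S.1). ∎

### S.1.2 Closed geodesics in Grassmann manifolds

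**Lemma S.2.** *Let $L=\lceil\epsilon^{-1/3}\rceil$ and $s>0$. Let $y_j$, $j\in\mathbb Z/2L\mathbb Z$, be subspaces of equal dimension with projections $R_j$. Suppose that for all $j$,*
$$
s\,d(y_j,y_{j+1})\le\frac{\pi r}{2L}+2\epsilon,\qquad s\,d(y_j,y_{j+L})\ge\frac{\pi r}2-2\epsilon .
$$
*Then*
$$
\frac{s^2}2\|R_0-R_L\|^2=r^2+O(\epsilon^{1/3}),\qquad s^2\|R_0R_L(I-R_0)\|^2=O(\epsilon^{1/3}).
$$

*Proof.* The function $\arcsin^2t$ is a power series in $t^2$ with leading term $t^2$ and nonnegative coefficients that sum to $\pi^2/4$. Thus $\arcsin^2t\le t^2+(\pi^2/4-1)t^4$ on $[0,1]$. Since $1-4/\pi^2\ge1/2$, this gives
$$
\sin^2\theta\ge(2\theta/\pi)^2+\tfrac12\sin^2\theta\cos^2\theta\qquad(0\le\theta\le\pi/2).
$$
Put $q_j=\frac{s^2}2\|R_j-R_{j+L}\|^2$. Summing over principal angles and using (3),
$$
q_j\ge r^2-O(\epsilon)+\frac{s^2}2\|R_jR_{j+L}(I-R_j)\|^2. \tag{S.8}
$$

Next we use the discrete Wirtinger inequality
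$$
\sum_j\|R_{j+L}-R_j\|^2\le\frac1{\sin^2(\pi/2L)}\sum_j\|R_{j+1}-R_j\|^2 .
$$
To verify it, expand $j\mapsto R_j$ in Fourier modes $0\le\ell<2L$. Mode zero contributes to neither sum. Any other mode has multiplier at most $4$ in the left sum, and multiplier $4\sin^2(\pi\ell/2L)\ge4\sin^2(\pi/2L)$ in the right sum.

By (3), $\frac12\|R_{j+1}-R_j\|^2\le d^2(y_j,y_{j+1})$. Therefore
$$
\frac1{2L}\sum_jq_j\le\frac{(\pi r/2L+2\epsilon)^2}{\sin^2(\pi/2L)}=r^2+O(L^{-2}+L\epsilon).
$$
Applying (S.8) to all $j\ne0$ gives $q_0\le r^2+O(L^{-1}+L^2\epsilon)=r^2+O(\epsilon^{1/3})$. Both claims now follow from (S.8) with $j=0$. ∎

## S.2 Proof of Theorem 4.1

We treat the three geometries in turn.

**Bures–Wasserstein space.** Multiplying the target matrices by $s^2$, we may assume $s=1$. All distances are then reproduced to within $\sqrt2\,\epsilon$. After adding a small multiple of the identity, the target matrices are positive definite and the error is at most $2\epsilon$.

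Let $y_P$ be the image of $x_P$, let $T_P=\sqrt{y_P}-\sqrt{y_0}$, and put $\eta=\epsilon^{1/12}$. By (8), Lemma S.1 applies to every commuting pair $P,Q$. It gives $\|T_P-T_Q\|^2=2r_{PQ}^2+O(\eta)$. Since $T_0=0$, polarization yields
$$
\langle T_P,T_Q\rangle=2\tau(PQ)+O(\eta).
$$

Now apply the lemma with $A=y_0$ and $B=y_P$, and denote the resulting objects by $U_P,V_P,E^P_\pm$. For any $P,Q\in\mathcal P$, (S.2) gives
$$
\langle U_P,V_Q\rangle=\langle U_P,E_+^PV_Q\rangle=\langle U_P,E_+^P\sqrt{y_0}\,E_-^Q\rangle+O(\eta)=O(\eta).
$$
The matrices $W_P=(U_P+V_P)/\sqrt2$ are PSD. For commuting $P,Q$, using $T_P=U_P-V_P+O(\eta)$,
$$
\langle W_P,W_Q\rangle=\tfrac12\langle U_P-V_P,U_Q-V_Q\rangle+\langle U_P,V_Q\rangle+\langle V_P,U_Q\rangle=\tau(PQ)+O(\eta).
$$
This is (6) with $\delta=O(\epsilon^{1/12})$.

**Grassmann manifolds.** Absorb a factor $N^{-1/2}$ into $s$. Then $s$ times each target distance is within $2\epsilon$ of $N^{-1/2}$ times the corresponding source distance. Let $R_P$ be the projection onto the image of $x_P$, and put $T_P=s(R_P-R_0)/\sqrt2$. By (9) and Lemma S.2, commuting $P,Q$ satisfy $\|T_P-T_Q\|^2=r_{PQ}^2+O(\epsilon^{1/3})$. Hence
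$$
\langle T_P,T_Q\rangle=\tau(PQ)+O(\epsilon^{1/3}).
$$
Define the PSD matrices
$$
W_P=\frac s{\sqrt2}\Big[(I-R_0)R_P(I-R_0)+R_0(I-R_P)R_0\Big]
$$
and the orthogonal matrix $J=I-2R_0$. Then
$$
T_P-JW_P=\frac s{\sqrt2}\Big[R_0R_P(I-R_0)+(I-R_0)R_PR_0\Big]=O(\epsilon^{1/6}),
$$
by Lemma S.2 for the pair $(0,P)$. Since $\langle W_P,W_Q\rangle=\langle JW_P,JW_Q\rangle$, condition (6) holds with $\delta=O(\epsilon^{1/6})$.

**Nuclear norm.** The reduction to PSD matrices below follows the approach of Regev and Vidick (2020). Let $T_P$ be the image of $x_P$. After a rescaling, a translation and multiplication by an orthogonal matrix, we may assume that $s=1$, $T_0=0$, and $T_I$ is PSD. Then
$$
\operatorname{tr}T_P\ge\|T_I\|_1-\|T_I-T_P\|_1\ge\tau(P)-2\epsilon\ge\|T_P\|_1-3\epsilon .
$$
Write the polar decomposition as $T_P=O_PW_P^2$, with $O_P$ orthogonal and $W_P$ PSD. We have $\|W_P\|^2=\|T_P\|_1=\tau(P)+O(\epsilon)$ and
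$$
\|O_PW_P-W_P\|^2=2\|T_P\|_1-2\operatorname{tr}T_P\le6\epsilon .
$$
Thus $\|T_P-W_P^2\|_1\le\|O_PW_P-W_P\|\,\|W_P\|=O(\sqrt\epsilon)$. For commuting $P,Q$, it follows that
$$
\|W_P^2-W_Q^2\|_1=r_{PQ}^2+O(\sqrt\epsilon).
$$

Any PSD matrices $W,W'$ satisfy
$$
\|W-W'\|^2\le\|W^2-W'^2\|_1\le\|W-W'\|\,\|W+W'\|. \tag{S.9}
$$
The first inequality is due to Powers and Størmer (1970). The second is the Cauchy–Schwarz inequality applied to $W^2-W'^2=\frac12[(W-W')(W+W')+(W+W')(W-W')]$.

Suppose that $PQ=0$ and $P+Q\in\mathcal P$, and write $p=\tau(P)$, $q=\tau(Q)$. Squaring the second inequality of (S.9) gives
$$
(p+q)^2-O(\sqrt\epsilon)\le(\|W_P\|^2+\|W_Q\|^2)^2-4\langle W_P,W_Q\rangle^2,
$$
so $\langle W_P,W_Q\rangle=O(\epsilon^{1/4})$. The first inequality gives $\|W_{P+Q}-W_P\|^2\le q+O(\sqrt\epsilon)$, that is, $\langle W_P,W_{P+Q}\rangle\ge p-O(\sqrt\epsilon)$. Likewise, $\langle W_Q,W_{P+Q}\rangle\ge q-O(\sqrt\epsilon)$. Expanding the square now shows
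$$
\|W_P+W_Q-W_{P+Q}\|^2=O(\epsilon^{1/4}).
$$
Hence $(W_P)$ is an $O(\epsilon^{1/4})$-model. ∎

## S.3 Proof of Proposition 3.2

Let $(W_P)$ be a $\delta$-model with $\delta\le1/2$, and put $W=W_I$. Inner products of PSD matrices are nonnegative, so $\|W_P\|\le\|W_P+W_{I-P}\|=O(1)$. In this section, $X\approx Y$ means $X-Y=O(\delta^{1/4})$. Each chain of approximations below has a bounded number of steps, so no constant depends on the game.

**Step 1: from PSD matrices to projections.** Let $U,V$ be PSD, and let $K=U-V$ have positive and negative parts $K_+$ and $K_-$. Then
$$
\langle|K|,U+V\rangle-\|K\|^2=2\langle K_+,V\rangle+2\langle K_-,U\rangle\ge0,
$$
and therefore
$$
\|U+V-|K|\|^2\le\|U+V\|^2-\|K\|^2=4\langle U,V\rangle .
$$
Apply this with $U=W_P$ and $V=W_{I-P}$, and let $\Pi_P$ be the projection onto the range of $K_+$. By (5), $W=|K|+O(\sqrt\delta)$. Also, $W_P-K_+=\frac12(U+V-|K|)=O(\sqrt\delta)$. Since $\Pi_P|K|=|K|\Pi_P=K_+$, we obtain
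$$
\Pi_PW=W_P+O(\sqrt\delta),\quad W\Pi_P=W_P+O(\sqrt\delta),\quad (I-\Pi_P)W=W_{I-P}+O(\sqrt\delta). \tag{S.10}
$$

Fix $e=(x,y)\in\mathcal E$ and $P,Q\in\mathcal P_e$. Put $Q_1=PQ$ and $Q_2=Q-PQ$. By (S.10) and (5),
$$
\|\Pi_PW\Pi_{Q_2}\|^2=\langle\Pi_PW,W\Pi_{Q_2}\rangle=\langle W_P,W_{Q_2}\rangle+O(\sqrt\delta)=O(\sqrt\delta).
$$
In the same way, $\|(I-\Pi_P)W\Pi_{Q_1}\|^2=O(\sqrt\delta)$. Since $W\Pi_Q\approx W\Pi_{Q_1}+W\Pi_{Q_2}$, it follows that
$$
\Pi_PW\Pi_Q\approx W_{PQ}\qquad(P,Q\in\mathcal P_e). \tag{S.11}
$$

**Step 2: reflections.** For $w:\Omega_e\to\{\pm1\}$, define
$$
P_w=\sum_{(a,b):\,w(a,b)=-1}P^x_aP^y_b,\qquad Z_w=I-2\Pi_{P_w}.
$$
Each $Z_w$ is symmetric and orthogonal. Because $P_{ww'}=P_w+P_{w'}-2P_wP_{w'}$, equations (5), (S.10) and (S.11) give
$$
Z_wW\approx WZ_w,\qquad Z_wWZ_{w'}\approx Z_{ww'}W. \tag{S.12}
$$

Given $u,v:\mathcal A\to\{\pm1\}$, regard $u$ as the function $(a,b)\mapsto u(a)$ on $\Omega_e$, and $v$ as the function $(a,b)\mapsto v(b)$. Write $X_u$ and $Y_v$ for the corresponding reflections. The projection that defines $X_u$ is $\sum_{a:u(a)=-1}P^x_a$, so $X_u$ depends on the question $x$ but not on $y$. Similarly, $Y_v$ depends on $y$ but not on $x$. By (S.12),
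$$
Z_wX_uWY_v\approx Z_wZ_{uv}W\approx Z_wWZ_{uv}\approx Z_{wuv}W .
$$
Averaging over independent uniform $w,u,v$ gives
$$
\mathbb E\,\langle Z_{wuv}W,\ Z_wX_uWY_v\rangle=1+O(\delta^{1/4}). \tag{S.13}
$$

**Step 3: the Fourier weight lies on singletons.** For $S\subseteq\Omega_e$, let $\chi_S(w)=\prod_{\omega\in S}w(\omega)$ and $\hat Z_S=\mathbb E_w[\chi_S(w)Z_w]$. Define $\hat X_\alpha$ and $\hat Y_\beta$ for $\alpha,\beta\subseteq\mathcal A$ in the same way. These matrices are symmetric, and Parseval's identity gives
$$
\sum_S\hat Z_S^2=\sum_\alpha\hat X_\alpha^2=\sum_\beta\hat Y_\beta^2=I. \tag{S.14}
$$

Partition $\Omega_e$ into three classes, and let $w_i$ be $w$ with its signs reversed on class $i$. Then $w_1+w_2+w_3=w$ pointwise. Split each class according to the sign of $w$. This gives at most six cells, with projections $Q_c\in\mathcal P_e$. For any sign function $w'$ that is constant on cells, (5) and (S.10) give $Z_{w'}W\approx\sum_cw'(c)W_{Q_c}$. Therefore
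$$
Z_{w_1}W+Z_{w_2}W+Z_{w_3}W\approx Z_wW .
$$
Now assign each element to a class independently and uniformly. Then $\mathbb E[\chi_S(w_i)\mid w]=3^{-|S|}\chi_S(w)$. Averaging over the partition and applying Parseval's identity in $w$, we find
$$
\sum_S(3^{1-|S|}-1)^2\|\hat Z_SW\|^2=O(\sqrt\delta).
$$
The coefficient is at least $4/9$ unless $|S|=1$. Hence
$$
\sum_{|S|\ne1}\|\hat Z_SW\|^2=O(\sqrt\delta). \tag{S.15}
$$

**Step 4: the strategy.** For $S\subseteq\Omega_e$, let $\alpha(S)$ be the set of answers that occur an odd number of times as a first coordinate in $S$. Define $\beta(S)$ using second coordinates. Expanding $Z_{wuv}$ shows that the left side of (S.13) equals
$$
\sum_S\big\langle\hat Z_SW,\ \hat Z_S\hat X_{\alpha(S)}W\hat Y_{\beta(S)}\big\rangle .
$$
By (S.14),
$$
\sum_S\|\hat Z_S\hat X_{\alpha(S)}W\hat Y_{\beta(S)}\|^2\le\sum_{S,\alpha,\beta}\|\hat Z_S\hat X_\alpha W\hat Y_\beta\|^2=\|W\|^2 .
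$$
The Cauchy–Schwarz inequality and (S.15) therefore bound the contribution of the terms with $|S|\ne1$ by $O(\delta^{1/4})$. Each $\hat Z_S$ has operator norm at most one, so the remaining terms contribute at most $\|W\|\sqrt{p_e}$, where
$$
p_e=\sum_{(a,b)\in\Omega_e}\|\hat X_{\{a\}}W\hat Y_{\{b\}}\|^2 .
$$
Comparing with (S.13) gives $p_e\ge1-O(\delta^{1/4})$.

Take $\Psi=W/\|W\|$, $M^x_a=\hat X_{\{a\}}^2$ and $M^y_b=\hat Y_{\{b\}}^2$. By (S.14), each of these families sums to at most $I$. Add the PSD remainder to an arbitrary answer, which cannot decrease (4). By Step 2, each family depends only on its own question, so this is a real strategy of dimension $k$. On every $e\in\mathcal E$ it succeeds with probability at least $p_e/\|W\|^2\ge1-O(\delta^{1/4})$. This is at least $3/4$ when $\delta$ is at most a universal constant $\delta_0$. ∎

## S.4 Proofs for Section 4.2

### S.4.1 Proof of Theorem 4.2

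Choose a rational $\epsilon_0\in(0,1/8]$ with $C\epsilon_0^{1/12}\le\delta_0$, and put $n(\mathcal G)=2\lceil\epsilon_0^{-1/3}\rceil\,m(\mathcal G)^2$. Theorem 4.1 and Proposition 3.2 give the following implication.

> If $\mathcal G$ has a perfect commuting strategy and $\kappa_{\mathcal M}(n(\mathcal G),\epsilon_0)\le k$, then $\mathcal G$ has a real strategy of dimension $k$ and value at least $3/4$.

We may assume that $f$ is positive and nondecreasing. Given $\mathcal G$ and $k$, the existence of a real strategy of dimension $k$ and value at least $3/4$ is a first-order statement over the reals with rational coefficients. It is decidable by Tarski's theorem.

By Kleene's recursion theorem with a parameter, there is a computable sequence of Turing machines $T_1,T_2,\dots$ in which $T_j$ acts as follows on the empty input.

1. It computes the descriptions of $T_1,\dots,T_{j+1}$ and their games from Theorem 2.3. This does not involve running these machines.
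2. It computes $n_{j+1}$, where $n_i=\sum_{\ell\le i}n(\mathcal G_{T_\ell})$.
3. It decides whether $\mathcal G_{T_j}$ has a real strategy of dimension $f(n_{j+1})$ and value at least $3/4$. If so, it loops forever. Otherwise, it halts.

If such a strategy existed, $T_j$ would not halt, contradicting part 2 of Theorem 2.3. Hence no such strategy exists, and $T_j$ halts. By part 1 of that theorem, $\mathcal G_{T_j}$ has a perfect commuting strategy. The implication above then gives
$$
\kappa_{\mathcal M}(n(\mathcal G_{T_j}),\epsilon_0)>f(n_{j+1}).
$$
The function $\kappa_{\mathcal M}(\cdot,\epsilon_0)$ is nondecreasing, and $n_j\ge n(\mathcal G_{T_j})$. Thus $\kappa_{\mathcal M}(n,\epsilon_0)>f(n_{j+1})\ge f(n)$ whenever $n_j\le n\le n_{j+1}$. The sequence $(n_j)$ is strictly increasing, so these intervals cover all $n\ge n_1$. ∎

### S.4.2 Proof of Corollary 4.3

For large $n$, Theorem 4.2 gives matrices $A_1,\dots,A_n$ that have no $\epsilon_0$-embedding in $\mathrm{BW}_{2f(n)}$. For sufficiently small $t>0$, the positive definite matrices $A_i+tI$ then have no $(\epsilon_0/2)$-embedding in that space.

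The squared 2-Wasserstein distance between $\mathcal N(b,B)$ and $\mathcal N(b',B')$ is $\|b-b'\|^2+d^2(B,B')$. For any finite family of Gaussians on $\mathbb R^k$ and sufficiently large $c$, the map
$$
\mathcal N(b,B)\mapsto B\oplus\operatorname{diag}\big((b_1+c)^2,\dots,(b_k+c)^2\big)
$$
is therefore an isometry of that family into $\mathrm{BW}_{2k}$. Taking $k=f(n)$ proves the claim for the distributions $\mathcal N(0,A_i+tI)$. ∎

### S.4.3 Proof of Corollary 4.4

Suppose that such an algorithm exists. Given $n$, run it on the finitely many $n\times n$ matrices with entries in $(\epsilon_0/8)\mathbb Z\cap[0,1]$, and keep those for which the output is at most $\epsilon_0/4$.

Each retained matrix has $\operatorname{err}_{\mathcal M}\le3\epsilon_0/8$. Rational configurations are dense, and their distances can be computed to any precision. An exhaustive search therefore finds, for each retained matrix, a configuration and a scale with error less than $\epsilon_0/2$. Let $f(n)$ be the largest dimension found. Then $f$ is computable.

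Every distance matrix of an $n$-point configuration, normalized to diameter one, is within $\epsilon_0/8$ of a grid matrix. That grid matrix has $\operatorname{err}_{\mathcal M}\le\epsilon_0/8$ and is retained. Hence $\kappa_{\mathcal M}(n,\epsilon_0)\le f(n)$ for all $n$, contradicting Theorem 4.2. ∎

## S.5 Proof of Proposition 2.2

For part 1, a scaled Gaussian matrix $\Gamma$ with $O(\epsilon^{-2}(\rho+\log n))$ rows preserves, with positive probability, all norms up to a factor $1\pm\epsilon/3$ on each of the subspaces $\operatorname{range}(A_i)+\operatorname{range}(A_j)$. This is the standard subspace embedding bound, obtained by applying Gaussian concentration to a constant-resolution net of each unit sphere; see Sarlós (2006) for the method. The columns of $\sqrt{A_i}-\sqrt{A_j}\,O$ lie in that subspace for every orthogonal $O$. By (1), the map $A_i\mapsto\Gamma A_i\Gamma^\top$ has distortion at most $1+\epsilon$.

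For part 2, the square root embeds $\mathrm{BW}_N$ in a Euclidean space with distortion $\sqrt2$, by (2). The map from a subspace to its projection has distortion at most $\pi/2$, by (3). Apply the Johnson–Lindenstrauss lemma to the image. A finite subset of $\mathbb R^k$ embeds isometrically in $\mathrm{BW}_k$ through the diagonal matrices of Section S.4.2. After rescaling to diameter at most $\pi/2$, it also embeds isometrically in $\mathrm{Gr}_{2k}$ through
$$
t\mapsto\operatorname{span}\{\cos(t_i)e_i+\sin(t_i)e_{k+i}:\ i\le k\}.\qquad ∎
$$
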